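# Termination by Deadlock in Logic Programs over Unary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-consuming derivations of *stream programs*: moded logic programs whose only function symbol is unary and whose clause heads have linear inputs. Such a program can wait for input, but it cannot inspect it or recognize its end.

For simply-moded stream programs, termination of a given simply-moded query is decidable and hyper-Ackermann-complete. It is Ackermann-complete if the program is also input-recursive. For nicely-moded stream programs it is undecidable.

We also determine the maximal amount of output, as a function of the amount of input, that input terminating programs of these three classes can produce. The functions obtained are exactly the monotone multiply recursive, the monotone primitive recursive and the monotone computable functions, respectively.

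## 1 Introduction

Under dynamic scheduling an atom waits until its arguments are sufficiently instantiated. A computation can therefore stop without succeeding or failing, because every atom is waiting. Consider the following program.

```
mode double(In,Out).
mode run(In).

double([A|Xs],[A,A|Ys]) ← double(Xs,Ys).
run([_,_|Xs]) ← double(Xs,Ys), run(Ys).
```

It has no base cases, and its unifications never fail on open-ended lists. Suppose that derivations must be *input-consuming* [16], so that no step instantiates the input arguments of the selected atom. A call of `run` with $n\ge 2$ available elements then leads to a call with at most $2(n-2)$ elements. Every derivation of `run([a,b,c|L])` ends in deadlock, while `run([a,b,c,d|L])` has an infinite derivation.

Bossi, Etalle and Rossi [4] developed a termination theory that covers such deadlocks. It uses three nested classes of programs: the *nicely-moded* ones, the *simply-moded* ones, and the simply-moded *input-recursive* ones. They show that *quasi recurrency* is sufficient for termination in the largest class and necessary in the smallest. They also make two informal remarks: input-recursive programs resemble primitive recursive definitions, and programs can often be rewritten into simply-moded form.

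This suggests a question. *If lack of input is the only thing that can block a clause, can we decide whether a program stops, and how much can it compute before it does?*

To isolate this situation we discard the list elements and write $s(u)$ for $[t|u]$. The term $s^n(X)$ is then a stream of which $n$ elements have arrived. We call programs over such terms, with linear head inputs, *stream programs*.

### Contributions of this paper

We answer the question for each of the three classes of [4]. In the table all programs are stream programs. The given query is simply-moded in the first two rows and nicely-moded in the third. *Input termination* means termination of all nicely-moded queries. The function *produced* by a predicate maps the lengths of its inputs to the greatest length that its output reaches in any derivation.

| Programs | Termination of a given query | Input termination | Functions produced by input terminating programs |
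|---|---|---|---|
| simply-moded, input-recursive | Ackermann-complete | decidable | monotone primitive recursive |
| simply-moded | hyper-Ackermann-complete | $\Pi^0_1$-complete | monotone multiply recursive |
| nicely-moded | $\Sigma^0_1$-complete | $\Pi^0_2$-complete | monotone computable |

The main results are the hyper-Ackermann-completeness and the last column, whose entries are exact characterizations. They settle both remarks of [4] for stream programs. The resemblance to primitive recursion becomes a theorem, and rewriting into simply-moded form is in general impossible.

We also show that the quasi recurrent simply-moded stream programs produce exactly the functions of the first row. Finally, the decidability result is sharp: it fails if any second function symbol, or a repeated variable in the head inputs, is allowed.

Section 2 collects background material. Section 3 translates derivations of stream programs into arithmetic. Sections 4 and 5 prove the upper and lower bounds, and Section 6 characterizes the functions produced. Section 7 treats list programs and other signatures. Earlier work, including the sources of the techniques used here, is discussed in Section 8.

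## 2 Preliminaries

### 2.1 Modes and Derivations

We use the terminology of [4]. Every argument position is an input or an output position. We write atoms as $p(\mathbf u;\mathbf t)$, with the inputs before the semicolon. $\mathit{In}(Q)$ and $\mathit{Out}(Q)$ are the sequences of input and output terms of a query $Q$.

A resolution step with selected atom $B$ and mgu $\theta$ is *input-consuming* if $\mathit{In}(B)\theta=\mathit{In}(B)$. **All derivations in this paper are input-consuming**, and any atom may be selected. Mgu's are relevant, and derivations are considered up to renaming. The *answer* of a partial derivation is the composition of its mgu's.

A query *terminates* if it has no infinite derivation. By König's lemma, this holds iff its partial derivations have bounded length.

A query is *nicely-moded* if its outputs form a linear sequence and no input variable of an atom occurs in an output of that atom or of a later one. A clause is nicely-moded if its body is, and no input variable of the head occurs in an output of the body. A nicely-moded query or clause is *simply-moded* if the outputs of the query, or of the body, are variables. A program is *input terminating* if all nicely-moded queries terminate.

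A predicate $p$ *depends on* $q$ if $(p,q)$ is in the reflexive and transitive closure of the relation between head predicates and body predicates. A body atom is *recursive* if its predicate depends on that of the head. A program is *input-recursive* if the input variables of each recursive body atom occur in the inputs of the head.

A *moded level mapping* assigns to each atom $A$ a natural number $|A|$ that is invariant under renaming and independent of the outputs. A program is *quasi recurrent* if, for some such mapping, $|H|>|B|$ whenever $H$ is the head and $B$ a recursive body atom of an instance of a clause.

Items 1–4 below are found in [4], where item 3 is derived from the left switching lemma. Item 5 is [5, Lemma 4.4].

**Theorem 1.** *Let $P$ and $Q=A_1,\dots,A_n$ be nicely-moded.*

1. *Resolvents of $Q$ are nicely-moded. They are simply-moded if $P$ and $Q$ are.*
2. *Answers of $Q$ do not instantiate the variables of $Q$ outside $\mathit{Out}(Q)$.*
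3. *If $Q$ does not terminate, then for some $i$ and some answer $\theta$ of $A_1,\dots,A_{i-1}$, the atom $A_i\theta$ is nicely-moded and does not terminate.*
4. *If $P$ is quasi recurrent, it is input terminating. The converse holds if $P$ is simply-moded and input-recursive.*
5. *If $\theta$ is an answer of $Q$ and the substitution $\rho$ involves no variable of $\mathit{Out}(Q)$, then $Q\rho$ has an answer $\theta'$ such that $Q\rho\theta'$ is an instance of $Q\theta$.*

### 2.2 Fast-Growing Functions

An ordinal below $\omega^\omega$ has the form $\omega^{k}a_k+\dots+\omega a_1+a_0$. The $a_i$ are its *coefficients*. Following [12], let
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{\,x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x),$$
where $(\gamma+\omega^{d+1})(x)=\gamma+\omega^d(x+1)$ and $\omega^\omega(x)=\omega^{x+1}$. Each $F_\alpha$ is strictly increasing and satisfies $F_\alpha(x)>x$.

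Let $\mathscr F_{<\omega}$ be the class of primitive recursive functions and $\mathscr F_{<\omega^\omega}$ that of multiply recursive functions. For $\lambda\in\{\omega,\omega^\omega\}$ we use the following facts [12, Section 2 and Lemma 4.6].

- A function belongs to $\mathscr F_{<\lambda}$ iff it is computable in time $F_\alpha(\max\mathbf x+c)$ for some $\alpha<\lambda$ and $c\in\mathbb N$. The class contains these $F_\alpha$ and is closed under composition.
- The class $\mathbf F_\lambda$ consists of the problems decidable in time $F_\lambda(g(n))$ for some $g\in\mathscr F_{<\lambda}$. Completeness refers to reductions in $\mathscr F_{<\lambda}$.
- In both kinds of time bound, an elementary overhead can be absorbed by changing $\alpha$ and $c$, or $g$.

$\mathbf F_\omega$ is the *Ackermann* class and $\mathbf F_{\omega^\omega}$ the *hyper-Ackermann* class. We need two standard estimates.

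**Lemma 2.**

1. *If $\alpha<\beta<\omega^\omega$ and the coefficients of $\alpha$ are at most $x$, then $F_{\alpha+1}(x)\le F_\beta(x)$.*
2. *If $\omega^d>\alpha_0>\dots>\alpha_{\ell-1}$ and the coefficients of each $\alpha_j$ are at most $2^jx$, then $2^\ell x\le F_{d+1}(x)$.*

**Proof.** (1) Use induction on $\beta$. The case $\beta=\alpha+1$ is trivial. If $\beta=\beta'+1$ with $\alpha<\beta'$, use $F_{\beta'}(x)\le F_\beta(x)$. If $\beta$ is a limit, the bound on the coefficients gives $\alpha<\beta(x)$.

(2) Use induction on $d$. For $d=0$ we have $\ell\le1$ and $F_1(x)=2x+1$. A sequence below $\omega^{d+1}$ splits into at most $x+1$ segments on which the coefficient of $\omega^d$ is constant. For a segment with indices $j,\dots,j'-1$, the induction hypothesis gives $2^{j'}x\le F_{d+1}(2^jx)$. Hence $2^\ell x\le F_{d+1}^{\,x+1}(x)=F_{d+2}(x)$. □

### 2.3 Counter Machines

A *counter machine* has counters $1,\dots,d$, finitely many states, and transitions $(q,\mathit{op},q')$. Here $\mathit{op}$ is $\mathit{inc}_i$, $\mathit{dec}_i$ (enabled if counter $i$ is positive) or $\mathit{zero}_i$ (enabled if it is zero). Counter $i$ is *tested* if $\mathit{zero}_i$ occurs in some transition.

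There is an initial state $q_0$, and a halting state $q_h$ without outgoing transitions. The *result* of a run ending in $q_h$ is the final value of counter $d$. A machine is *deterministic* if exactly one transition is enabled in each configuration outside $q_h$. It is *mortal* if no configuration, reachable or not, has an infinite run. Deterministic counter machines simulate Turing machines with elementary overhead.

## 3 Stream Programs

Until Section 7 the only function symbol is the unary symbol $s$, and there are no constants. Every term has the form $s^n(X)$, and its *height* is $h(s^n(X))=n$.

### 3.1 Derivation Steps

**Definition 3 (Stream Program).** A *stream program* is a moded program over $\{s\}$ in which $\mathit{In}(H)$ is linear for every clause head $H$.

**Lemma 4 (Step).** *Let $A=p(u_1,\dots,u_k;\,s^{w_1}(Y_1),\dots,s^{w_l}(Y_l))$ be nicely-moded. Let $c$ be a clause of a stream program, renamed apart, with head*
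$$p(s^{a_1}(X_1),\dots,s^{a_k}(X_k);\,s^{b_1}(V_1),\dots,s^{b_l}(V_l)).$$
*Then $A$ can be resolved with $c$ iff*

- (a) *$h(u_i)\ge a_i$ for all $i$, and*
- (b) *$w_j\le b_j+h(u_i)-a_i$ whenever $V_j=X_i$.*

*In that case the mgu $\sigma$ can be chosen as follows. The term $X_i\sigma$ is $u_i$ without its $a_i$ outer symbols. For every other variable $V$ of $c$,*
$$V\sigma=s^{e(V)}(V'),\qquad e(V)=\max\bigl(\{0\}\cup\{w_j-b_j: V_j=V\}\bigr).$$
*The variables $V'$ are pairwise distinct and do not occur in $\mathit{In}(A)$, and $V'=V$ if $e(V)=0$.*

**Proof.** The $u_i$ must stay unchanged and the $X_i$ are distinct. So the input equations are solvable iff (a) holds, and they determine $X_i\sigma$.

The $Y_j$ are distinct and occur nowhere else in the equations. The output equations therefore split into independent groups, one for each variable of $c$. In the group of $X_i$ only the $Y_j$ may be bound, which is possible iff (b) holds. The group of any other variable $V$ has the most general solution $V=s^{e(V)}(V')$, $Y_j=s^{b_j+e(V)-w_j}(V')$. Here $V'$ is $V$ if $e(V)=0$, and otherwise a $Y_j$ that attains the maximum. □

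Conditions (a) and (b) hold once the inputs of $A$ are sufficiently instantiated. So lack of input is indeed the only reason why a clause for $p$ can be inapplicable.

### 3.2 Evaluations

For the rest of this section, $P$ is a simply-moded stream program.

A variable of a clause is *loose* if it occurs neither in the inputs of the head nor in the outputs of the body. A variable of a query is loose if it occurs in no output. A *valuation* $\mu$ of a clause or query maps its variables to $\mathbb N$, and its loose variables to $0$. Putting $\mu(s^n(V))=n+\mu(V)$ turns each atom $B$ into a *numeric atom* $\mu(B)=p(\mathbf x;\mathbf y)$.

**Definition 5 (Evaluation).** An *evaluation* of $p(\mathbf x;\mathbf y)$ is one of the following finite ordered trees.

- The empty tree, provided that $\mathbf y=\mathbf 0$.
- A root labelled with a clause $H\leftarrow B_1,\dots,B_n$ and a valuation $\mu$ such that $\mu(H)=p(\mathbf x;\mathbf y)$, with evaluations of $\mu(B_1),\dots,\mu(B_n)$ as its subtrees.

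An evaluation of a simply-moded query $Q$ consists of a valuation $\nu$ of $Q$ and an evaluation of $\nu(B)$ for each atom $B$ of $Q$. The *size* of an evaluation is its total number of nodes.

The empty tree stands for an atom that is never selected.

**Lemma 6.** *A simply-moded query $Q$ has an evaluation of size $\ell$ with valuation $\nu$ iff it has a partial derivation of length $\ell$ whose answer $\theta$ satisfies $h(V\theta)=\nu(V)$ for all variables $V$ of $Q$.*

**Proof.** We use induction on $\ell$. For $\ell=0$ both sides say that $\nu=0$.

Consider a step from $Q$ to $Q'$ that resolves $B=p(\mathbf u;\mathbf Y)$ with $c=H\leftarrow\mathbf B$. The mgu $\sigma$ of Lemma 4 binds only $\mathbf Y$ and the input variables $X_i$ of $H$. Thus $\mathit{Out}(Q')$ consists of $\mathit{Out}(\mathbf B)$ and the outputs of $Q$ other than $\mathbf Y$.

Take an evaluation of $Q'$ with valuation $\nu'$, extended by $0$ to all other variables. Define
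$$\nu(V)=\nu'(V\sigma)\ \text{ for } V \text{ in } Q,\qquad \mu(V)=\nu'(V\sigma)\ \text{ for } V \text{ in } c. \tag{1}$$
Loose variables of $Q$ and $c$ are fixed by $\sigma$ and are not outputs of $Q'$, so $\nu$ and $\mu$ are valuations. Also $\nu(B)=\mu(H)$. Placing the evaluations of the atoms of $\mathbf B\sigma$ under a new root $(c,\mu)$ gives an evaluation of $Q$ with one more node. If $\nu'$ gives the heights in an answer $\theta'$ of $Q'$, then by (1) $\nu$ gives the heights in $\sigma\theta'$.

It remains to show that every evaluation of $Q$ of positive size arises in this way. Let $\nu$ be its valuation, and let $B=p(\mathbf u;\mathbf Y)$ be the leftmost atom with a nonempty evaluation, with root $(c,\mu)$. Each variable of $\mathbf u$ is loose or is an output of an earlier atom, so $\nu$ vanishes on it. Hence $h(u_i)=a_i+\mu(X_i)$, and by Lemma 4 the atom $B$ can be resolved with $c$.

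Let $\nu'$ agree with $\nu$ and $\mu$ on the outputs of the resolvent $Q'$ and vanish elsewhere. Then (1) holds for the $X_i$ by the equation just obtained, and trivially for the variables fixed by $\sigma$. It holds for $\mathbf Y$ because $\nu(B)=\mu(H)$. So deleting the root $(c,\mu)$ leaves an evaluation of $Q'$ with valuation $\nu'$. □

### 3.3 Chains

A *call* is a pair $(p,\mathbf x)$, with one number for each input position of $p$. The call of $p(\mathbf x;\mathbf y)$ is $(p,\mathbf x)$, and the call of an atom $p(\mathbf u;\mathbf t)$ is $(p,h(\mathbf u))$. Calls with the same predicate are ordered componentwise.

**Definition 7 (Chain).** For calls $C$ and $D$, write $C\to D$ if there are a clause $H\leftarrow B_1,\dots,B_n$, a valuation $\mu$ and an index $i$ such that

- $C$ is the call of $\mu(H)$ and $D$ is the call of $\mu(B_i)$, and
- $\mu(B_1),\dots,\mu(B_{i-1})$ have evaluations.

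A *chain* is a sequence $C_0\to C_1\to\cdots$.

The calls along a branch of an evaluation form a chain.

**Lemma 8 (Monotonicity).**

1. *If $p(\mathbf x;\mathbf y)$ has an evaluation and $\mathbf x'\ge\mathbf x$, then $p(\mathbf x';\mathbf y')$ has one for some $\mathbf y'\ge\mathbf y$.*
2. *If $C\to D$ and $C'\ge C$, then $C'\to D'$ for some $D'\ge D$.*

**Proof.** (1) Use induction on the evaluation. The empty case is trivial. At a root $(c,\mu)$, raise $\mu(X_i)$ to $x_i'-a_i$. This is possible because the head input variables $X_i$ are distinct. Then treat the body atoms from left to right. The inputs of the current atom have not decreased, so by induction it has an evaluation with outputs at least as large as before. Assign these values to its output variables. They are distinct, and occur neither in the head inputs, nor in the inputs of this atom, nor in an earlier atom.

(2) Apply the same procedure to $B_1,\dots,B_{i-1}$, using (1). □

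Input termination refers to all nicely-moded queries, including those with non-variable outputs. The next lemma shows that these make no difference here.

**Lemma 9.**

1. *A simply-moded atom terminates iff no infinite chain starts at its call.*
2. *$P$ is input terminating iff there is no infinite chain.*

**Proof.** A chain with $\ell$ arrows from $(p,\mathbf x)$ yields an evaluation of size at least $\ell$ of some $p(\mathbf x;\mathbf y)$. Indeed, take the witness of the first arrow. Keep the evaluations of $B_1,\dots,B_{i-1}$, evaluate $B_i$ by induction, and give the later atoms empty evaluations. Then reset $\mu$ on the outputs of $B_i,\dots,B_n$ accordingly. By Lemma 6 and König's lemma, an infinite chain from $(p,\mathbf x)$ makes every simply-moded atom with that call non-terminating.

Conversely, suppose that $P$ is not input terminating. By Theorem 1(3), some nicely-moded atom does not terminate. Let the *weight* of an atom be the sum of the heights of its outputs. Call a non-terminating nicely-moded atom *critical* if it has the least possible weight $w$. A non-terminating simply-moded atom has weight $0$ and is critical. For both claims it suffices to show that the call of each critical atom $A$ has an arrow to the call of a critical atom.

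Let an infinite derivation of $A$ begin with the clause $c=H\leftarrow B_1,\dots,B_n$ and the mgu $\sigma$ of Lemma 4. By Theorem 1(3), there are an index $i$ and an answer $\theta$ of $Q'=(B_1,\dots,B_{i-1})\sigma$ such that $A'=B_i\sigma\theta$ is nicely-moded and does not terminate.

The output variables of $B_i\sigma$ do not occur in $Q'$. So the weight of $A'$ is the sum of $e(V)$ over $V\in\mathit{Out}(B_i)$. The sum of all the $e(V)$ is at most $w$. By minimality, $A'$ is critical and all the other $e(V)$ are $0$. In particular, $Q'$ is simply-moded.

Put $\mu(V)=h(V\sigma\theta)$ for $V$ in $c$. If $V$ is loose, then $V\sigma$ is a variable outside $\mathit{Out}(Q')$, so $\mu(V)=0$ by Theorem 1(2). The variables of $\mathit{In}(A)$ are also outside $\mathit{Out}(Q')$, so $\mu(H)$ has the same call as $A$. By Lemma 6, the atoms $\mu(B_1),\dots,\mu(B_{i-1})$ have evaluations. Hence $\mu$ witnesses an arrow from the call of $A$ to that of $A'$. □

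**Example 10.** The program of the introduction becomes

```
double(s(X); s(s(Y))) ← double(X;Y).
run(s(s(X));) ← double(X;Y), run(Y;).
```

The atom $\mathtt{double}(x;y)$ has an evaluation iff $y$ is even and $y\le 2x$. So $(\mathtt{run},4)\to(\mathtt{run},4)$, whereas all chains from $(\mathtt{run},3)$ are finite.

## 4 Termination: Upper Bounds

A query $Q$ can be replaced by a new atom $\mathtt{main}$ with the clause $\mathtt{main}\leftarrow Q$. We therefore fix a simply-moded stream program $P$ and a simply-moded atom $A$.

Let $N\ge2$ bound the number of symbols in $P$ and $A$. Let $m\le N$ be the number of predicates and $k\le N$ the largest number of input positions. Put
$$\tau(t)=2^t\,4^{N+1}.$$

### 4.1 Self-Covering Evaluations

An evaluation is *self-covering* if some node has a proper descendant with a greater or equal call. By Lemma 8(2), the chain between these two nodes can be repeated forever. So an atom with a self-covering evaluation does not terminate. We shall bound the size of the other evaluations.

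Number the nodes of an evaluation of $A$ as $0,1,\dots$ in preorder. In a depth-first traversal, record the inputs of a node when it is entered and its outputs when it is left. Each recorded number is at most $N$ plus the maximum of the earlier records, and the inputs of the root are at most $N$. At most $2t$ records precede the entry to node $t$. Hence
$$\text{the inputs of node } t \text{ are at most } (2t+1)N. \tag{2}$$

We next rank the sequences in Dickson's lemma, by a standard decomposition (cf. [8]). Suppose that there are $g$ *sorts*, and that the elements of each sort are the vectors in some $\mathbb N^j$ with $j\le k$. A sequence of elements is *bad* if no element is less than or equal to a later element of the same sort. The *norm* of an element is its largest entry, or $0$ if it has none.

**Lemma 11.** *Each nonempty finite bad sequence can be given an ordinal rank $\alpha$, with $0<\alpha<\omega^{k+1}$, so that extending a sequence lowers its rank. The coefficients of the rank are at most $1+g+kS$, where $S$ is the sum of the norms in the sequence.*

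**Proof.** A *cell* is a subset of a sort obtained by fixing some coordinates. Its dimension is the number of free coordinates. We maintain a list of cells that covers all elements by which the sequence can be extended while staying bad. Initially the list consists of the $g$ sorts.

When $\mathbf x$ is appended, remove the first cell that contains it. Insert all the cells obtained from that cell by fixing one free coordinate $i$ to a value below $x_i$. They cover all elements of the removed cell that are not above $\mathbf x$. Their dimension is one lower, and their number is at most $k$ times the norm of $\mathbf x$.

If the list has $n_j$ cells of dimension $j$, let the rank be $\omega^kn_k+\dots+\omega n_1+n_0+1$. □

We apply the lemma with $g\le N2^N$ and with norms bounded by distinct members of $N,3N,\dots,(2t+1)N$. The coefficients are then at most
$$1+N2^N+N^2(t+1)^2\ \le\ 4^N+4^N\cdot3\cdot2^t\ \le\ \tau(t). \tag{3}$$

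**Lemma 12.** *An evaluation of $A$ that is not self-covering has size at most $F_{\omega^{k+1}}(4^{N+1})$.*

**Proof.** Take the predicates as sorts. The calls from the root to a node $v$ form a bad sequence. Let $\alpha(v)$ be its rank. If $v$ has number $t$, then by (2) and (3) the coefficients of $\alpha(v)$ are at most $\tau(t)$.

Suppose that the subtree at $v$ occupies the numbers $t,\dots,t'-1$. We show, by induction on this subtree, that
$$\tau(t')\le F_{\alpha(v)+1}(\tau(t)).$$
Let the children $v_1,\dots,v_r$ of $v$ have numbers $t_1<\dots<t_r$, and put $t_{r+1}=t'$, so that $t_1=t+1$. Since $\alpha(v)>0$, Lemma 2(1) gives
$$\tau(t_1)\le F_1(\tau(t))\le F_{\alpha(v)}(\tau(t)).$$
Since $\alpha(v_i)<\alpha(v)$, the induction hypothesis and Lemma 2(1) give
$$\tau(t_{i+1})\le F_{\alpha(v_i)+1}(\tau(t_i))\le F_{\alpha(v)}(\tau(t_i)).$$
As $r\le N\le\tau(t)$, we obtain $\tau(t')\le F_{\alpha(v)}^{\,r+1}(\tau(t))\le F_{\alpha(v)+1}(\tau(t))$.

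At the root, $t=0$ and $t'\le\tau(t')$ is the size. One more application of Lemma 2(1) completes the proof. □

### 4.2 Quasi Recurrency

Quasi recurrency considers all instances of a clause, and so ignores what the earlier body atoms can actually deliver. For streams, this amounts to supplying an infinite amount of input.

**Definition 13 (Abstract Step).** An *extended call* is a call with entries in $\mathbb N\cup\{\infty\}$. Take a clause with head $p(s^{a_1}(X_1),\dots,s^{a_j}(X_j);\mathbf t)$ and a recursive body atom $B$. For $\mathbf x\ge\mathbf a$, put $\mu(X_i)=x_i-a_i$, and $\mu(V)=\infty$ for every other variable $V$. We write $(p,\mathbf x)\rightsquigarrow D$, where $D$ is the extended call of $\mu(B)$.

The relation $\rightsquigarrow$ is finitely branching, and it is monotone in the sense of Lemma 8(2). The *sort* of an extended call is its predicate together with the set of positions of its finite entries.

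**Lemma 14.** *$P$ is quasi recurrent iff no infinite $\rightsquigarrow$-sequence starts at a call with finite entries.*

**Proof.** Suppose that such a sequence starts at $(p,\mathbf x)$, and let $\ell\in\mathbb N$. Repeat its first $\ell$ steps, giving the other variables the value $K=(\ell+1)N$ instead of $\infty$. After $j$ steps the formerly finite entries are unchanged, and the others are at least $K-jN$. So all $\ell$ steps remain possible.

Fix a variable $W$. Substituting $s^{\mu(V)}(W)$ for each $V$ turns each step into a clause instance. The chosen body atom of one instance has the same inputs as the head of the next. Quasi recurrency would thus force the level of $p(s^{x_1}(W),s^{x_2}(W),\dots;\mathbf Y)$ to be at least $\ell$ for every $\ell$, which is impossible.

Conversely, let $|A|$ be the greatest length of a $\rightsquigarrow$-sequence from the call of $A$. It is finite by König's lemma. Let $H$ be the head and $B$ a recursive body atom of a clause instance. The call of $H$ has an abstract step to an extended call above that of $B$. By monotonicity, $|H|>|B|$. □

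The next result is essentially the fan-in free case of Ben-Amram's analysis of difference constraints [2], with infinite entries added. We give a direct proof.

**Theorem 15.** *Quasi recurrency of simply-moded stream programs is decidable. Hence input termination is decidable for simply-moded input-recursive stream programs.*

**Proof.** Form the finite graph on sorts whose edges are given by the choice of a clause and a recursive body atom. Each edge, and hence each path, acts on the finite entries by a map $z_i=x_{\pi(i)}+\delta_i$, with integers $\delta_i$. We claim that an infinite sequence as in Lemma 14 exists iff the following holds.

> Some sort reachable from a sort without infinite entries lies on a nonempty closed path whose map $(\pi,\delta)$ satisfies $x_{\pi(i)}+\delta_i\ge x_i$ for all $i$, for some vector $\mathbf x$ of natural numbers.

Necessity follows from Dickson's lemma. For sufficiency, note that adding $K$ to all finite entries at the start of a path adds $K$ to all finite entries along it. For large $K$ the closed path can therefore be executed from $\mathbf x+K$, and it ends above $\mathbf x+K$. By monotonicity it can be repeated forever. Likewise, from a sufficiently large finite call, the path leading to this sort can be executed and ends above $\mathbf x+K$.

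To decide the condition, fix a sort and read the paths that end there backwards. Prepending an edge $(\pi',\delta')$ replaces $\pi$ by $\pi'\circ\pi$ and adds $\delta'_{\pi(i)}$ to $\delta_i$. So a finite automaton can keep the current sort and $\pi$ in its state, while each transition adds a fixed vector to $\delta$. By Parikh's theorem, the set of possible $\delta$ for each $\pi$ is effectively definable in Presburger arithmetic, and hence so is the condition.

The second statement follows from Theorem 1(4). □

### 4.3 Input-Recursive Programs

For quasi recurrent or input-recursive programs, the bound of Lemma 12 drops to a finite level of the hierarchy.

**Lemma 16.** *Let $E$ be an evaluation of $A$. Suppose that $P$ is quasi recurrent, or that $P$ is input-recursive and $E$ is not self-covering. Then $E$ has size at most $F_{k+3+2m}(4^{N+1})$.*

**Proof.** Let $v$ be a node with number $t$ and predicate $p$, and put $x=\tau(t)$. The *block* of $v$ consists of the nodes reached from $v$ through recursive body atoms only, including $v$ itself.

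Take a path of $\ell$ nodes in the block, starting at $v$. The same clauses and body atoms define a $\rightsquigarrow$-sequence from the call of $v$, whose members lie above the actual calls. This sequence is bad with respect to the sorts of extended calls. Under the first hypothesis, it could otherwise be continued forever, contrary to Lemma 14. Under the second, it coincides with the sequence of actual calls.

The finite entries of its $j$-th member are at most $(2t+1+j)N\le(2(t+j)+1)N$. By (3), the corresponding rank has coefficients at most $\tau(t+j)=2^jx$. Lemma 2(2) now gives $2^\ell x\le y$, where $y=F_{k+2}(x)$. Taking $\ell$ maximal, the block nodes and their children number at most
$$N^{\ell+1}\le 2^{2^\ell x}\le 2^y\le F_2(y)\le F_{k+2}^{\,2}(x)\le F_{k+3}(x).$$

Let $\mathit{dep}(p)\ge1$ be the number of predicates on which $p$ depends, and put $i=k+1+2\,\mathit{dep}(p)\ge k+3$. Suppose that the subtree at $v$ occupies the numbers $t,\dots,t'-1$. We show that $\tau(t')\le F_{i+2}(x)$, by induction on $\mathit{dep}(p)$.

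In preorder, the subtree splits into at most $F_i(x)$ consecutive pieces. Each piece is a single block node, or a whole subtree whose root predicate has smaller $\mathit{dep}$. Across each piece, $\tau$ grows by at most one application of $F_i$. Therefore
$$\tau(t')\le F_i^{\,F_i(x)}(x)\le F_{i+1}(F_i(x))\le F_{i+1}^{\,2}(x)\le F_{i+2}(x).$$
At the root this gives the lemma, since $\mathit{dep}(p)\le m$. □

**Theorem 17.** *Termination of a simply-moded query in a simply-moded stream program is decidable, and belongs to $\mathbf F_{\omega^\omega}$. For input-recursive programs it belongs to $\mathbf F_\omega$.*

**Proof.** For $\ell=1,2,\dots$, enumerate the evaluations of $A$ of size $\ell$. If there is none, then $A$ terminates, by Lemma 6. If one of them is self-covering, then $A$ does not terminate.

An evaluation is determined by the choice, for each atom, of a clause or of the empty tree. So stage $\ell$ takes time elementary in $N+\ell$.

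Put $n=4^{N+1}$. By Lemmas 12 and 2(1), the procedure stops by stage $F_{\omega^{k+1}}(n)+1\le F_{\omega^\omega}(n)+1$. For input-recursive programs, Lemma 16 shows that it stops by stage $F_{3N+3}(n)+1\le F_\omega(n)+1$. □

## 5 Termination: Lower Bounds

In clause schemes, $\mathbf X$ and $\mathbf Y$ are sequences of distinct variables, and $\mathbf X[i{:}t]$ is $\mathbf X$ with $X_i$ replaced by $t$.

### 5.1 Simply-Moded Programs

By Lemma 8, a simply-moded stream program cannot test an input for zero. It can nevertheless check a finite run of a counter machine exactly. It executes the run forwards on its inputs and then backwards on its outputs, an idea used by Schmitz and Zetzsche [13] for pushdown systems.

For a machine $M$, the program $\mathtt{CHECK}(M)$ has a predicate for each state. It has one clause for each transition $(q,\mathit{op},q')$, and two unit clauses:

$$
\begin{array}{ll}
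\mathit{inc}_i: & q(s(T),Z,\mathbf X;\,\mathbf Y,R)\leftarrow q'(T,Z,\mathbf X[i{:}s(X_i)];\,\mathbf Y[i{:}U],V),\ \mathtt{undo}(U,V;\,Y_i,R).\\
\mathit{dec}_i: & q(s(T),Z,\mathbf X[i{:}s(X_i)];\,\mathbf Y[i{:}s(Y_i)],R)\leftarrow q'(T,Z,\mathbf X;\,\mathbf Y,R).\\
\mathit{zero}_i: & q(s(T),Z,\mathbf X;\,\mathbf Y[i{:}Z],R)\leftarrow q'(T,Z,\mathbf X[i{:}Z];\,\mathbf Y,R).\\
& q_h(T,Z,\mathbf X;\,\mathbf X,X_d).\\
& \mathtt{undo}(s(U),V;\,U,V).
\end{array}
$$

This is a simply-moded input-recursive stream program. It has no infinite chain, since the first input decreases from one state predicate to the next.

**Lemma 18 (Checking).** *Let $r>0$, and let $\mathbf x$ vanish on the tested counters. Then $q(t,0,\mathbf x;\mathbf y,r)$ has an evaluation for some $\mathbf y$ iff $M$ has a halting run from $(q,\mathbf x)$ with at most $t$ steps and result $r$.*

**Proof.** Given such a run, from any $\mathbf x$, induction on its length yields an evaluation of $q(t,0,\mathbf x;\mathbf x,r)$.

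For the converse we use induction on the evaluation, under the weaker assumption that $x_i\le y_i$ for every tested counter $i$. Since $r>0$, the evaluation is nonempty. If its root uses the clause for $q_h$, then $r=x_d$ and the empty run will do.

Otherwise the first body atom has the value $q'(t-1,0,\mathbf x';\mathbf y',r)$. For $\mathit{inc}_i$, its last output is $r$ because $\mathtt{undo}$ has a positive output, and hence a nonempty evaluation.

For $\mathit{inc}_i$ and $\mathit{dec}_i$, the machine can move from $(q,\mathbf x)$ to $(q',\mathbf x')$, and $\mathbf y'-\mathbf x'=\mathbf y-\mathbf x$.

For $\mathit{zero}_i$ we have $y_i=0$, so $x_i=0$ by the assumption. Thus the transition is enabled and $\mathbf x'=\mathbf x$. The vectors $\mathbf y'$ and $\mathbf y$ differ at most in coordinate $i$, where $x_i'=0\le y_i'$.

In every case the assumption passes to $\mathbf x'$ and $\mathbf y'$, and the induction hypothesis applies. □

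The step budget $t$ is supplied by a direct transcription of the definition of $F_\alpha$.

**Lemma 19.** *For each $\alpha<\omega^\omega$ there is a simply-moded stream program $\mathtt{GROW}(\alpha)$, without infinite chains, in which $\mathtt{grow}(x;F_\alpha(x))$ has an evaluation for every $x$. It can be constructed in time polynomial in the degree and coefficients of $\alpha$. It is input-recursive if $\alpha<\omega$.*

**Proof.** Let $\alpha=\omega^na_n+\dots+a_0$ and $\mathbf A=A_0,\dots,A_n$. Take the clauses

$$
\begin{array}{l}
\mathtt{grow}(X;Y)\leftarrow \mathtt g(s^{a_0}(Z),\dots,s^{a_n}(Z),X;Y).\\
\mathtt g(\mathbf A,X;s(X)).\\
\mathtt g(\mathbf A[0{:}s(A_0)],X;Y)\leftarrow \mathtt{iter}(\mathbf A,s(X),X;Y).\\
\mathtt g(\mathbf A[i{:}s(A_i)],X;Y)\leftarrow \mathtt g(\mathbf A[i{-}1{:}s(X)],X;Y).\qquad(1\le i\le n)\\
\mathtt{iter}(\mathbf A,C,X;X).\\
\mathtt{iter}(\mathbf A,s(C),X;Y)\leftarrow \mathtt{iter}(\mathbf A,C,X;U),\ \mathtt g(\mathbf A,U;Y).
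\end{array}
$$

Identify an ordinal $\beta<\omega^{n+1}$ with its vector of coefficients. Then $\mathtt g(\beta,x;F_\beta(x))$ and $\mathtt{iter}(\beta,c,x;F_\beta^{\,c}(x))$ have evaluations, by induction on $\beta$ and then on $c$. For a limit $\beta$, use the fourth clause with the least $i$ whose coefficient is nonzero.

Assign the pair $(\beta,0)$ to the call $(\mathtt g,\beta,x)$, and the pair $(\beta,c+1)$ to $(\mathtt{iter},\beta,c,x)$. These pairs decrease lexicographically along every chain, so all chains are finite.

For finite $\alpha$, move the single coefficient into the predicate names, obtaining predicates $\mathtt g_j$ and $\mathtt{iter}_j$ for $j\le\alpha$. The only recursive body atoms are then the atoms $\mathtt{iter}_j(C,X;U)$, so the program is input-recursive. □

**Theorem 20.** *Termination of a simply-moded query in a simply-moded stream program is $\mathbf F_{\omega^\omega}$-complete. Restricted to input-recursive programs, it is $\mathbf F_\omega$-complete.*

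**Proof.** Membership is Theorem 17. Let $\lambda\in\{\omega,\omega^\omega\}$ and $L\in\mathbf F_\lambda$. From a word $w$, construct a deterministic machine $M$ which, started with empty counters, halts with result $0$ if $w\in L$ and with result $1$ otherwise. It can be made to halt within $F_\lambda(n)$ steps, where $n=g(|w|)$ for a fixed $g\in\mathscr F_{<\lambda}$.

Put $\alpha=\lambda(n)$, so that $F_\alpha(n)=F_\lambda(n)$. Add to $\mathtt{GROW}(\alpha)\cup\mathtt{CHECK}(M)$ the clauses
$$
\begin{array}{l}
\mathtt{main}\leftarrow\mathtt{grow}(s^n(Z);T),\ q_0(T,Z,Z,\dots,Z;\mathbf Y,R),\ \mathtt{loop}(R;).\\
\mathtt{loop}(s(X);)\leftarrow\mathtt{loop}(s(X);).
\end{array}
$$
An infinite chain starts at $\mathtt{main}$ iff $\mathtt{main}\to(\mathtt{loop},r)$ for some $r>0$. Since $Z$ is loose, Lemma 18 shows that this implies $w\notin L$. If $w\notin L$, then Lemmas 18 and 19 provide such an arrow. By Lemma 9, $\mathtt{main}$ terminates iff $w\in L$.

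The reduction belongs to $\mathscr F_{<\lambda}$. For $\lambda=\omega$ the program is input-recursive. □

Although each single query can be decided, all of them together cannot.

**Theorem 21.** *Input termination of simply-moded stream programs is $\Pi^0_1$-complete.*

**Proof.** By Lemma 9, input termination holds iff every simply-moded atom terminates. This is a $\Pi^0_1$ statement, by Theorem 17.

For hardness, let $M$ be a deterministic machine whose result from empty counters is $1$ if it halts. Add to $\mathtt{CHECK}(M)$ the clause
$$\mathtt{retry}(T,s(G);)\leftarrow q_0(T,Z,Z,\dots,Z;\mathbf Y,R),\ \mathtt{retry}(T,R;).$$
If $M$ halts within $t$ steps, then $(\mathtt{retry},t,1)\to(\mathtt{retry},t,1)$. If $M$ does not halt, then by Lemma 18 every recursive call of $\mathtt{retry}$ has second input $0$, so all chains are finite. □

### 5.2 Nicely-Moded Programs

In $\mathtt{CHECK}(M)$ a wrong zero test is discovered only after the recursion has ended. A nicely-moded clause may place non-variable terms in the outputs of its body, and can then discover it at once.

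The program $\mathtt{RUN}(M)$ consists of the following clauses, with a separate predicate $\mathtt{test}$ for each zero transition.

$$
\begin{array}{ll}
\mathit{inc}_i: & q(\mathbf X;\mathbf Y,R)\leftarrow q'(\mathbf X[i{:}s(X_i)];\,\mathbf Y[i{:}s(Y_i)],R).\\
\mathit{dec}_i: & q(\mathbf X[i{:}s(X_i)];\,\mathbf Y[i{:}s(Y_i)],R)\leftarrow q'(\mathbf X;\mathbf Y,R).\\
\mathit{zero}_i: & q(\mathbf X;\mathbf Y,R)\leftarrow\mathtt{test}(Z,\mathbf X;\mathbf Y,R).\\
& \mathtt{test}(Z,\mathbf X;\,\mathbf Y[i{:}Z],R)\leftarrow q'(\mathbf X[i{:}W];\,\mathbf Y,R).\\
& q_h(\mathbf X;\mathbf Y,X_d).
\end{array}
$$

It is a nicely-moded stream program. For an atom with a state predicate, let $\mathbf x$ be the heights of its inputs and $\mathbf y$ the heights of its first $d$ outputs.

**Lemma 22.**

1. *Let $A$ be a nicely-moded atom with state predicate $q$ and a variable as last output, such that $x_i=y_i$ for every tested counter $i$. Its derivations follow exactly the runs of $M$ from $(q,\mathbf x)$. The last output keeps height $0$ until the clause for $q_h$ is used, and then its height is the result of the run.*
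2. *$\mathtt{RUN}(M)$ is input terminating iff $M$ is mortal.*

**Proof.** By Lemma 4 the clauses act on a nicely-moded atom as follows.

- The clause for $\mathit{inc}_i$ always applies, and raises $x_i$ and $y_i$ by one.
- The clause for $\mathit{dec}_i$ applies iff $x_i>0$. It lowers $x_i$ by one and replaces $y_i$ by $\max(y_i-1,0)$.
- The first clause for $\mathit{zero}_i$ always applies, and gives $Z$ height $0$. By condition (b), the second clause then applies iff $y_i=0$. After the second clause, $x_i=y_i=0$.

So the equality $x_i=y_i$ persists once it holds, and from then on the zero tests on counter $i$ are exact. This proves (1). It also shows that an infinite run yields an infinite derivation.

Conversely, suppose that the program is not input terminating. By Theorem 1(3), some nicely-moded atom has an infinite derivation. For each counter on which this derivation performs a zero test, we have $x_i=y_i$ after the first such test. So from some point on all its zero tests are exact, and the vectors $\mathbf x$ describe an infinite run. □

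We also need a version of the classical fact that total functions can be computed by mortal machines [6, 15].

**Lemma 23.** *From a deterministic machine $D$ one can construct a deterministic machine $D'$ that computes the same partial function, and that is mortal iff this function is total.*

**Proof.** The machine $D'$ keeps the arguments and a budget in separate counters, and works in rounds. A round empties all other counters and increments the budget. It copies the arguments into the input counters of $D$, and the budget into a clock. It then runs $D$, decrementing the clock at each step. If $D$ halts, so does $D'$. If the clock runs out, a new round begins.

Every loop inside a round decrements a counter that it does not increment. So from any configuration, $D'$ halts or reaches the beginning of a round. From there it simulates $D$ correctly on some fixed argument, with increasing budgets. It halts iff $D$ halts on that argument. □

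**Theorem 24.** *For nicely-moded stream programs, termination of a nicely-moded query is $\Sigma^0_1$-complete, and input termination is $\Pi^0_2$-complete.*

**Proof.** A query terminates iff, for some $\ell$, it has no partial derivation of length $\ell$. This gives both upper bounds.

For deterministic $M$, Lemma 22(1) shows that $q_0(Z,\dots,Z;\mathbf Y,R)$ terminates in $\mathtt{RUN}(M)$ iff $M$ halts from empty counters. By Lemmas 22(2) and 23, $\mathtt{RUN}(D')$ is input terminating iff $D$ computes a total function, and totality is $\Pi^0_2$-complete. □

The query used in this proof is even simply-moded. By Theorems 17 and 24, no algorithm translates nicely-moded stream programs and queries into simply-moded ones while preserving termination and non-termination.

## 6 Characterizing the Functions Produced

We now determine how much output a terminating program can deliver from a given amount of input.

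**Definition 25 (Production).** A stream program *produces* $f:\mathbb N^n\to\mathbb N$, where $n\ge1$, if it has a predicate $p$ such that, for every $\mathbf x$,
$$f(\mathbf x)=\max\{h(Y\theta):\theta\text{ is an answer of a partial derivation of }p(s^{x_1}(X_1),\dots,s^{x_n}(X_n);Y)\}.$$

**Theorem 26.** *Let $f:\mathbb N^n\to\mathbb N$.*

1. *The following are equivalent:*
   - *$f$ is produced by an input terminating, simply-moded, input-recursive stream program;*
   - *$f$ is produced by a quasi recurrent simply-moded stream program;*
   - *$f$ is monotone and primitive recursive.*
2. *$f$ is produced by an input terminating simply-moded stream program iff it is monotone and multiply recursive.*
3. *$f$ is produced by an input terminating nicely-moded stream program iff it is monotone and computable.*

**Proof.** *From programs to functions.* In every case $f$ is monotone, by Theorem 1(5). In (3), it can be computed by exploring the finite tree of derivations.

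In (2), Lemma 6 shows that $f(\mathbf x)$ is the largest $y$ such that $p(\mathbf x;y)$ has an evaluation. No evaluation is self-covering, so Lemma 12 bounds their sizes by $F_{\omega^{k+1}}(4^{N+1})$. Here $k$ depends only on the program, and $N$ is linear in $\mathbf x$. Enumerating these evaluations computes $f$ in multiply recursive time.

In (1), the first condition implies the second by Theorem 1(4). The second implies the third by the same enumeration and Lemma 16, whose index $k+3+2m$ depends only on the program.

*From functions to programs.* Let $f$ be monotone, and let $D$ be a deterministic machine computing it. Build a machine $M$ with additional counters $1,\dots,n$ that are never tested. In a first phase, $M$ nondeterministically moves units from these counters to the input counters of $D$. At any time it may pass control to $D$, by a zero test on an empty work counter.

From $(q_0,\mathbf x,\mathbf 0)$, the results of the halting runs of $M$ are exactly the numbers $f(\mathbf x')$ with $\mathbf x'\le\mathbf x$. By monotonicity, the greatest of them is $f(\mathbf x)$.

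For (1) and (2), let $f\in\mathscr F_{<\lambda}$. Choose $D$, $\alpha<\lambda$ and $c$ so that a run with $\mathbf x'=\mathbf x$ has at most $F_\alpha(\max\mathbf x+c)$ steps. Add to $\mathtt{GROW}(\alpha)\cup\mathtt{CHECK}(M)$ the following clauses, where $\mathbf X=X_1,\dots,X_n$:
$$
\begin{array}{l}
p(\mathbf X;R)\leftarrow\mathtt{pick}(\mathbf X;U),\ \mathtt{grow}(s^c(U);T),\ q_0(T,Z,\mathbf X,Z,\dots,Z;\mathbf Y,R).\\
\mathtt{pick}(\mathbf X;X_j).\qquad(1\le j\le n)
\end{array}
$$
The program is simply-moded and has no infinite chain, so it is input terminating. It is input-recursive if $\lambda=\omega$.

By Lemma 18, every positive $r$ for which $p(\mathbf x;r)$ has an evaluation is a result of $M$, and so $r\le f(\mathbf x)$. If $f(\mathbf x)>0$, this value is attained by taking $U=\max\mathbf x$ and $T=F_\alpha(\max\mathbf x+c)$. If $f(\mathbf x)=0$, it is attained by the empty evaluation. By Lemma 6, the program produces $f$.

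For (3), Lemma 23 allows us to take $D$ mortal. Then $M$ is mortal too, since its first phase uses up the counters $1,\dots,n$ and is never re-entered. Add to $\mathtt{RUN}(M)$ the clause
$$p(\mathbf X;R)\leftarrow q_0(\mathbf X,Z,\dots,Z;\mathbf Y,R).$$
By Lemma 22 and Theorem 1, the resulting program is input terminating and produces $f$. □

## 7 Applicability

### 7.1 Programs on Open-Ended Lists

Consider a simply-moded program and query whose positions and variables are divided into two types, *items* and *lists*. List positions hold terms $[t_1,\dots,t_n|L]$, where $L$ is a list variable and the $t_i$ are items. Items are arbitrary terms without list variables. Suppose that the head inputs are linear and that all items in them are variables.

A simply-moded atom can be resolved with a clause iff its inputs are an instance of the head inputs. Under these assumptions, this depends only on the lengths of the lists. Deleting the items and writing $s(u)$ for $[t|u]$ therefore gives a stream program with the same derivations, step by step. So Theorem 17 applies.

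**Example 27.** Run the program $\mathtt{QUICKSORT}$ of [4] on an open-ended list. The clauses with `[ ]` in a head input never apply. The comparisons bind nothing and take at most one step each, so they do not affect termination. The remaining clauses translate into

```
qs(s(X);Y) ← part(X;L,B), qs(L;U), qs(B;V), app(U,s(V);Y).
part(s(X);s(L),B) ← part(X;L,B).
part(s(X);L,s(B)) ← part(X;L,B).
app(s(X),Y;s(Z)) ← app(X,Y;Z).
```

If $\mathtt{part}(x;l,b)$ has an evaluation, then $l+b\le x$. So every recursive call lowers the first input, and the program is input terminating by Lemma 9. It is not quasi recurrent, because $(\mathtt{qs},1)\rightsquigarrow(\mathtt{qs},\infty)\rightsquigarrow(\mathtt{qs},\infty)$.

**Example 28.** The following program is the definition of Ackermann's function with the tests for zero removed.

```
ack(M,X;s(X)).
ack(s(M),X;Y) ← ack(M,s(Z);Y).
ack(s(M),s(X);Y) ← ack(s(M),X;U), ack(M,U;Y).
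```

Its calls decrease lexicographically along chains, so it is input terminating. It still produces Ackermann's function. The usual computation is an evaluation, and by induction and monotonicity of that function no evaluation gives more.

By Theorem 26, no quasi recurrent simply-moded stream program produces this function. The benchmarks of [4] list `ack` as input terminating but not quasi recurrent. Among simply-moded stream programs, no reformulation can remove that gap.

### 7.2 Other Signatures

Both restrictions in Definition 3 are needed for decidability.

**Theorem 29.** *Termination of a simply-moded query in a simply-moded program is undecidable in each of the following cases.*

1. *The head inputs are linear, and the signature is any fixed one that contains a symbol of positive arity and is not a single unary symbol.*
2. *The signature is $\{s\}$, and head inputs may repeat a variable.*

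**Proof.** We use only input positions. Every program and query is then simply-moded, and a step is possible iff the selected atom is an instance of the head.

(1) We choose a context $C[\cdot]$ and a term $O$, writing $\_$ for fresh variables. If the signature contains distinct symbols $f$ and $g$, with $f$ of positive arity, take
$$C[X]=f(X,\_,\dots,\_),\qquad O=g(\_,\dots,\_).$$
Otherwise its only symbol $f$ has arity at least two, and we take
$$C[X]=f(f(X,\_,\dots,\_),\_,\dots,\_),\qquad O=f(\_,f(\_,\dots,\_),\_,\dots,\_).$$
In both cases $C^n[O]$ is an instance of $O$ iff $n=0$, and an instance of $C[X]$ iff $n>0$. Represent the counter value $n$ by $C^n[O]$. The clauses
$$q(\mathbf X)\leftarrow q'(\mathbf X[i{:}C[X_i]]),\qquad q(\mathbf X[i{:}C[X_i]])\leftarrow q'(\mathbf X),\qquad q(\mathbf X[i{:}O])\leftarrow q'(\mathbf X[i{:}O])$$
simulate $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{zero}_i$ exactly.

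(2) Pass a variable $Z$ unchanged as an additional argument, and use the same clauses with $C[X]=s(X)$ and $O=Z$. □

## 8 Conclusion and Related Works

On stream programs, the three classes of Bossi, Etalle and Rossi correspond to three classical levels of recursion theory: primitive, multiple and general recursion. Termination of a given simply-moded query is decidable at the first two levels, where we have found its exact complexity, and undecidable at the third.

The closest work on input-consuming derivations, besides [4], is that of Bossi, Etalle, Rossi and Smaus [5]. They give a necessary and sufficient termination criterion for simply-moded programs over any signature, based on a model of partial derivations. Our evaluations are a numerical form of that model. Their criterion is a proof method rather than a decision procedure, and they do not classify the functions computed. Over unrestricted signatures, Bezem [3] showed that recurrent programs already compute all total recursive functions. The ceilings in Theorem 26 thus reflect the restriction to streams.

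Section 4.1 follows the approach of Leroux, Praveen and Sutre [10]. They decide termination of well-structured pushdown systems, and obtain a hyper-Ackermannian bound for pushdown vector addition systems from bad nested words. Their stack alphabet is finite, whereas here each pending clause stores unbounded numbers. Their lower bound concerns the size of finite reachability sets. Theorem 20 gives, for our model, hardness of the decision problem itself.

Definition 25 is a form of *weak computation*. Leroux, Praveen, Schnoebelen and Sutre [9] show that pushdown Petri nets weakly compute every $F_\alpha$ with $\alpha<\omega^\omega$, but no unbounded sublinear function. They also point out how little is known about exactly which functions are weakly computable. For stream programs, Theorem 26 gives a complete answer, which includes slowly growing functions such as the integer square root. We know of no earlier characterization of this kind. The forward and backward simulation behind it is due to Schmitz and Zetzsche [13], who used it to prove that coverability is undecidable for pushdown systems with a resettable counter.

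Two of our lower bounds have close precedents for lossy counter machines. Ackermann-hardness of their termination problem is proved by Schnoebelen [14], and undecidability of termination from all configurations by Mayr [11]. Ben-Amram [2] proves a similar undecidability result for size-change termination with difference constraints, along with the decidable case that underlies Theorem 15. He also showed that size-change terminating programs compute the multiply recursive functions [1]. There the bound comes from a particular termination criterion, while in Theorem 26(2) it holds for every input terminating program of the class.

Abstracting from stream elements and counting production is the basis of the data-oblivious analysis of Endrullis, Grabmayer and Hendriks [7]. They study productivity of rewrite systems, and characterize the guaranteed production of stream functions defined without nesting. We consider maximal production and allow nested recursion.

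Two questions remain open here. We have not determined the complexity of the problems in Theorem 15. Also, the programs constructed for Theorem 26 are nondeterministic, and we have not determined which functions can be produced with a single clause for each predicate.
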